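# Optimal Online Learning in Multi-Unit Pay-as-Bid Auctions with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder who wants up to $M$ identical units takes part in $T$ pay-as-bid auctions and is told only how many units it wins. The known bounds on its regret are $\tilde O(MT^{2/3})$ and $\Omega((MT)^{2/3})$. We close this gap up to logarithmic factors. For all $M$ and $T$, the minimax regret is
$$\tilde\Theta\big(MT^{3/5}+(MT)^{2/3}\big),$$
so neither known bound is tight in general. Building on Leon and Etesami's treatment of dynamic Colonel Blotto games, we regard a bid vector as an allocation of $M$ troops to price levels and learn on the edges of the associated layered graph, at all price resolutions simultaneously. The resulting algorithm runs in polynomial time and handles adaptive adversaries. The matching lower bound holds even for independent and identically distributed competing bids. Used as the primal player of a Lagrangian game, the algorithm attains the same rate under a total budget proportional to $MT$.

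**Keywords:** multi-unit auctions · pay-as-bid · Colonel Blotto game · combinatorial bandits · bandits with knapsacks · minimax regret

## 1 Introduction

The pay-as-bid auction, also called the discriminatory auction, is a standard way to sell many copies of one good. Each participant names a price for every unit it wants. The highest bids are accepted, and each accepted bid is paid in full.

Consider a dealer who buys government bills every week. Lower bids raise its margin but put units at risk, and the right balance depends on rival bids that it cannot see. A firm that regularly buys emission permits faces the same choice. In both cases the number of units is large, so the dependence of a learning guarantee on $M$ matters as much as its dependence on the horizon $T$.

For one unit with win-or-lose feedback, the optimal regret is of order $T^{2/3}$ up to logarithms [3, 13]. For $M$ units, Galgana and Golrezaei [9] obtained regret $\tilde O(MT^{2/3})$, which is the cost of $M$ separate single-unit problems. They also proved a lower bound of $\Omega((MT)^{2/3})$. In this paper we determine the correct rate.

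Two opposing effects decide the answer. First, a bid vector that drops in price between two consecutive units tests both prices against nearly the same competition. This compares nearby prices with little noise. Second, bids must be nonincreasing, and this constraint can bind so strongly that a drop of size $\delta$ costs order $M\delta$ per round. An optimal learner therefore compares nearby prices within one auction and distant prices across different auctions. Balancing the two methods produces the exponent $3/5$.

### 1.1 Related Work

The closest work is [9], which introduced the problem studied here. It gives efficient algorithms with regret $O(M\sqrt{T\log T})$ under full information and $O(MT^{2/3}\sqrt{\log T})$ under bandit feedback. Its lower bounds are $\Omega(M\sqrt T)$ and $\Omega(M^{2/3}T^{2/3})$, respectively. We know of no better bandit bounds. Uniform-price auctions are studied in [4, 16], and [17] compares the two formats against stochastic opponents. Representations of bid vectors as paths already appear in [4, 9].

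Our method starts from Leon and Etesami [15], who study a repeated Colonel Blotto game with a total budget. They encode allocations by cumulative troop counts, run the path planning algorithm Edge of Vu, Loiseau and Silva [20] on the resulting graph, and make it the primal player in the Lagrangian game of Immorlica et al. [11]. They do not consider auctions. We keep this architecture, but the edge weights and the estimator have to be redesigned.

Several ingredients come from elsewhere:

- Weight pushing is due to Takimoto and Warmuth [19]. Online learning over recursive splittings appears in [18].
- Our use of different temperatures is a form of dilated entropy [10]. The recursion that defines them is modeled on [8].
- Chaining under partial feedback appears in [6], and variance reduction by two-point queries in [1].
- We use implicit exploration [12] and the logarithmic update of Prod [7].
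- Our lower bound starts from the perturbed equal-revenue construction of Kleinberg and Leighton [13].

### 1.2 Contributions and Organization

We prove three results.

1. A polynomial-time algorithm has expected regret $\tilde O(MT^{3/5}+(MT)^{2/3})$ against adaptive adversaries. Up to logarithms, this improves the upper bound of [9] by the factor $\min\{M^{1/3},T^{1/15}\}$.
2. Every algorithm has regret $\Omega(MT^{3/5}+(MT)^{2/3})$ on some i.i.d. instance. This improves the lower bound of [9] when $M\gg T^{1/5}$.
3. The same rate is optimal for a bidder who faces i.i.d. competition and has a total budget proportional to $MT$.

Section 2 defines the problem, and Section 3 recalls the two tools taken from [15]. Section 4 presents the algorithm and the theorems, and Section 5 concludes. All proofs are in the appendices.

**Notation.** We write $[M]=\{1,\dots,M\}$ and use $\mathbb 1\{\cdot\}$ for indicators. Vectors are bold. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and a tilde hides powers of $\Lambda=2+\log_2(MT)$.

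## 2 Problem Formulation

The learner knows its marginal values $1\ge v_1\ge\dots\ge v_M\ge0$. In each round it submits a vector from
$$\mathcal B=\{\boldsymbol b:\ 1\ge b_1\ge\dots\ge b_M\ge 0\}.$$
The competing bids in round $t$ are summarized by thresholds $0\le c_{t,1}\le\dots\le c_{t,M}\le 1$, where $c_{t,m}$ is the bid needed to obtain an $m$-th unit. The number of units won and the utility are
$$x_t(\boldsymbol b)=\sum_{m}\mathbb 1\{b_m\ge c_{t,m}\},\qquad u_t(\boldsymbol b)=\sum_m (v_m-b_m)\mathbb 1\{b_m\ge c_{t,m}\}.$$
The learner observes only $x_t$. The adversary may use the entire past when choosing $\boldsymbol c_t$, but not the learner's current randomization. If $\boldsymbol b^{\rm sub}_t$ is the submitted vector, the realized regret is
$$R(T)=\sup_{\boldsymbol b\in\mathcal B}\sum_{t=1}^Tu_t(\boldsymbol b)-\sum_{t=1}^Tu_t(\boldsymbol b^{\rm sub}_t).$$
The minimax regret is the smallest worst-case value of $\mathbb E R(T)$ over all algorithms.

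Throughout the paper we set
$$\varepsilon=\max\{T^{-2/5},(MT)^{-1/3}\},$$
so that $M\varepsilon T=\max\{MT^{3/5},(MT)^{2/3}\}$. This choice satisfies
$$\varepsilon^2T\ge1,\qquad \varepsilon^3T\le 1,\qquad \min\{\varepsilon^5T^2,\ \varepsilon^3MT\}=1. \tag{1}$$

We prove the upper bound for a slightly more general problem, the *monotone bidding game*. In round $t$ the adversary chooses two functions on $[M]\times[0,1]$:

- a hidden function $w_t(m,p)\in\{0,1\}$, nonincreasing in $m$ and nondecreasing in $p$;
- an announced function $g_t(m,p)\in[0,1]$, which is 1-Lipschitz in $p$.

We put $w_t(M+1,\cdot)=0$ and $r_t(m,p)=g_t(m,p)w_t(m,p)$. Playing $\boldsymbol b\in\mathcal B$ earns $r_t(\boldsymbol b)=\sum_m r_t(m,b_m)$ and reveals $x=\sum_m w_t(m,b_m)$. By monotonicity, $w_t(m,b_m)=\mathbb 1\{x\ge m\}$. Moreover, raising a bid costs at most the size of the raise:
$$r_t(m,p')\ \ge\ g_t(m,p')\,w_t(m,p)\ \ge\ r_t(m,p)-(p'-p)\qquad\text{for } p'\ge p. \tag{2}$$

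To reduce the auction to this game, submit $\min\{b_m,v_m\}$ in place of $b_m$, and take
$$g_t(m,p)=\max\{v_m-p,0\},\qquad w_t(m,p)=\mathbb 1\{\min\{p,v_m\}\ge c_{t,m}\}.$$
Then $r_t(\boldsymbol b)$ is the utility of the submitted vector, and $r_t(\boldsymbol b)\ge u_t(\boldsymbol b)$. A regret bound for the game therefore holds for the auction, and the learner never bids above its values.

## 3 Preliminaries

### 3.1 Lagrangian Game

A budget on the whole horizon can be handled by two competing learners [11, 15]. The dual learner sets a price for consumption. The primal learner maximizes reward minus priced consumption and otherwise ignores the budget. The price reacts to earlier actions, so the primal learner needs a guarantee against adaptive payoffs even if the environment is i.i.d. We use the version in which the price lies in a bounded interval and is updated by gradient descent [2, 5].

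### 3.2 Path Planning Graph

An allocation of $M$ troops to $N$ ordered battlefields is a path from $(0,0)$ to $(N,M)$ in a layered graph $G_{M,N}$ [15, 20]. The node $(i,j)$ records that the first $i$ battlefields have received $j$ troops. The edge from $(i-1,j)$ to $(i,j')$ sends troops $j+1,\dots,j'$ to battlefield $i$. There are only polynomially many edges. The algorithm Edge stores its estimates on them and samples a path by dynamic programming.

## 4 Main Results

We first describe bid vectors by nested path planning graphs. We then give the algorithm and its regret bound, the matching lower bound, and the budget-constrained extension.

### 4.1 Path Planning for Pay-as-Bid Auctions

Set
$$L=\lfloor\log_2(1/\varepsilon)\rfloor+1,\quad h=\lfloor\log_2(\varepsilon^2T)\rfloor,\quad \eta=\frac1{\varepsilon T},\quad\beta=64\eta,\quad \gamma_l=\frac{2^{l-L}}4 .$$
By (1), $0\le h<L$. Let $\Gamma=1-\sum_{l=h+1}^L\gamma_l$, so that $\Gamma\ge1/2$.

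For $0\le l\le L$, the *intervals of level $l$* are $((j-1)2^{-l},j2^{-l}]$ with $j\in[2^l]$. We write $I^-$ and $I^+$ for the endpoints of $I$, and $\tilde I$ for its parent. At level 0 we let $\tilde I=I$. A *grid bid* is a vector in $\mathcal B$ whose entries are positive multiples of $2^{-L}$.

Regard the units as troops and the intervals of level $l$, from highest to lowest, as battlefields. A grid bid then gives a path in $G_{M,2^l}$ for every $l$. We attach one extra label to each edge that carries troops.

**Blocks.** A *block* of a grid bid $\boldsymbol b$ is a triple $S=(I,J,k)$ defined as follows:

- $I$ is an interval, whose level is also called the level of $S$.
- $J=\{m:b_m\in I\}$, and this set is nonempty.
- With $e=\max J$, the label $k$ is the largest level at which $b_e$ and $b_{e+1}$ share an interval. If $e=M$, then $k=0$.

We write $S\in\boldsymbol b$, and we let $\mathcal S$ be the set of all blocks of all grid bids. Then $|\mathcal S|\le 2^{L+1}M^2L$.

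**Splits.** Every grid bid arises in exactly one way by repeatedly splitting the root $S_0=((0,1],[M],0)$. A split of a block at level $l<L$ is a number $a\in\{0,\dots,|J|\}$. It sends the first $a$ units of $J$ to the upper half of $I$ and the others to the lower half. Empty children are discarded. The child containing $\max J$ inherits the label $k$, and the other child, if present, receives the label $l$. We denote the set of children by $\mathrm{ch}(S,a)$.

**Weights and temperatures.** The *weight* $\sigma_S$ is the smallest power of two that is at least $\max\{|J|,M2^{-k}\}$. It takes at most $\Lambda$ different values. A block has large weight if it contains many units or if a large price drop may follow it. These are the blocks whose estimates are noisy. The *temperature* is $\tau_S=\sigma_S$ at level $L$, and otherwise
$$\tau_S=\sigma_S+\max_a\sum_{C\in \mathrm{ch}(S,a)}\tau_C. \tag{3}$$

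**Sampling.** The algorithm stores a cumulative estimated loss $Z_t(S)$ for each block, with $Z_1=0$. Let $\Phi_t(S)=-Z_t(S)$ at level $L$, and otherwise
$$\Phi_t(S)=-Z_t(S)+\frac{\tau_S}{\eta}\ln\sum_a\exp\Big(\frac{\eta}{\tau_S}\sum_{C\in\mathrm{ch}(S,a)}\Phi_t(C)\Big). \tag{4}$$
Starting at the root, each split is drawn with probability proportional to its summand in (4). Let $P_t(S)$ be the probability that the resulting grid bid contains $S$.

Estimates are shared among blocks with the same interval and weight. A *cell* is a triple $(m,I,\sigma)$, and its probability is
$$q_t(m,I,\sigma)=\sum_{S=(I,J,k):\ m\in J,\ \sigma_S=\sigma}P_t(S).$$

### 4.2 Algorithm Edge-Probe and Its Regret Bound

The algorithm raises the bid on a marked unit at random and uses the outcome of the next unit as a control. The two outcomes differ only if the marked unit is the last one won. That can happen only near the threshold curve, which keeps the total variance small.

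> **Algorithm 1 (Edge-Probe).** In each round $t$:
>
> 1. Sample a grid bid $\boldsymbol b_t$ using (4).
> 2. Independently draw a level. Each $l\in\{h+1,\dots,L\}$ has probability $\gamma_l$, and $l=h$ has probability $\Gamma$.
> 3. Independently for each block $S=(I,J,k)$ of $\boldsymbol b_t$ at that level, draw a uniform sign $\xi$ and a *marked unit* $m\in J$ with probability
> $$\nu_S(m)=\frac1{2|J|}+\frac12\mathbb 1\{m=\max J\}.$$
> Write $\nu=\nu_S(m)$ and $q=q_t(m,I,\sigma_S)$. The *prefix* consists of the units of $J$ before $m$, together with $m$ if $\xi=+1$.
>    - If $l>h$, bid $\tilde I^+$ on the prefix and $I^+$ on the rest of $J$.
>    - If $l=h$, *probe* the block with probability
>    $$\alpha=\gamma_h+\frac{\beta}{8|J|\nu(q+\beta)}.$$
>    A probe raises the bids on the prefix to $I^+$. All other bids are unchanged.
> 4. Play the resulting vector $\tilde{\boldsymbol b}_t$ and observe $x$.
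> 5. For each block in Step 3, compute
> $$Y=g_t(m,\tilde b_{t,m})\mathbb 1\{x\ge m\}-g_t(m,I^+)\mathbb 1\{x>m\},$$
> $$\hat d_t(m,I,\sigma_S)=\begin{cases}\dfrac{2^{-l}+2\xi Y}{\nu(\gamma_lq+\beta)} & l>h,\\[2ex] \dfrac{1-r_t(m,b_{t,m})}{\nu\Gamma(1-\alpha)(q+\beta)}& l=h,\text{ not probed},\\[2ex] \dfrac{-2\xi Y}{\nu\Gamma\alpha(q+\beta)}& l=h,\text{ probed}.\end{cases}$$
> Set $\hat d_t=0$ on all other cells.
> 6. For every $S=(I,J,k)\in\mathcal S$, set
> $$\hat f_t(S)=\sum_{m\in J}\hat d_t(m,I,\sigma_S),\qquad Z_{t+1}(S)=Z_t(S)+\frac{\sigma_S}{\eta}\ln\Big(1+\frac{\eta\hat f_t(S)}{\sigma_S}\Big).$$

The algorithm is well defined. Since $\gamma_h\le1/8$ and $|J|\nu\ge1/2$, we have $\alpha\le1/2$. Step 3 only raises bids, and it keeps them nonincreasing within each block. At level $h$ the bids remain in their intervals. At a level $l>h$, the bids of a block lie in $[I^+,I^++2^{-l}]$, so the order between blocks is also preserved. Hence $\tilde{\boldsymbol b}_t\in\mathcal B$. In a block that is not probed, $r_t(m,b_{t,m})$ is observed. Lemma 4 shows that the argument of the logarithm in Step 6 is at least $1/2$.

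**Theorem 1.** *For all $M,T\ge1$ and every adaptive adversary in the monotone bidding game, Edge-Probe satisfies*
$$\mathbb E\Big[\sup_{\boldsymbol b\in\mathcal B}\sum_{t=1}^T r_t(\boldsymbol b)-\sum_{t=1}^T r_t(\tilde{\boldsymbol b}_t)\Big]=O\Big(\Lambda^4\big(MT^{3/5}+(MT)^{2/3}\big)\Big).$$
*In particular, this bounds $\mathbb ER(T)$ in the auction. Each round takes $O(\Lambda M^3T^{2/5})$ arithmetic operations, counting exponentials and logarithms as single operations.*

The proof is in Appendix B.

### 4.3 Matching Lower Bound

**Theorem 2.** *Let $M,T\ge1$ and $v_1=\dots=v_M=1$. For every algorithm there are a distribution of i.i.d. threshold vectors and a flat bid vector $(p,\dots,p)$ whose expected total utility exceeds that of the algorithm by at least*
$$\frac1{768}\max\{MT^{3/5},(MT)^{2/3}\}.$$

The proof is in Appendix C. In the hard instances, early units favor low bids and late units favor high bids, so the best bid vectors are flat. One hidden price is slightly better than the others. Flat bids reveal little about this price. A price drop reveals more, but its cost is at least proportional to the information it gives.

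Together, Theorems 1 and 2 determine the minimax regret up to a factor $O(\Lambda^4)$, for i.i.d., oblivious and adaptive adversaries alike.

### 4.4 Algorithm for a Budget-Constrained Bidder

Suppose now that the threshold vectors are i.i.d. and that total payments may not exceed $B=\kappa MT$, where $0<\kappa\le1$. Let $\mathrm{pay}_t(\boldsymbol b)=\sum_m b_m\mathbb 1\{b_m\ge c_{t,m}\}$. As in [15], the benchmark is the best mixed strategy that meets the budget in expectation:
$$\mathrm{OPT}=T\sup\big\{\mathbb E_{\boldsymbol b\sim y}\,u_t(\boldsymbol b):\ \mathbb E_{\boldsymbol b\sim y}\,\mathrm{pay}_t(\boldsymbol b)\le\kappa M\big\}.$$
Here $y$ ranges over distributions on $\mathcal B$, and the expectations include the thresholds.

> **Algorithm 2 (Lagrange-Edge-Probe).** Set $\lambda_1=0$. In each round, as long as the remaining budget is at least $M$:
>
> 1. Give Edge-Probe the function $g_t(m,p)=\frac{\kappa}{1+\kappa}\max\{v_m-(1+\lambda_t)p,\,0\}$.
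> 2. Submit the bids $\min\{\tilde b_{t,m},\,v_m/(1+\lambda_t)\}$ and return the number of units won to Edge-Probe.
> 3. If the payment is $\pi_t$, let $\lambda_{t+1}$ be the projection of $\lambda_t+(\pi_t-\kappa M)/(\kappa M\sqrt T)$ onto $[0,1/\kappa]$.
>
> Bid zero in all remaining rounds.

**Theorem 3.** *Algorithm 2 never exceeds the budget, and its expected total utility is at least*
$$\mathrm{OPT}-O\Big(\kappa^{-1}\Lambda^4\big(MT^{3/5}+(MT)^{2/3}\big)\Big).$$
*Every algorithm falls short of $\mathrm{OPT}$ by $\Omega\big(\kappa(MT^{3/5}+(MT)^{2/3})\big)$ on some instance.*

The proof is in Appendix D.

## 5 Conclusion

We have shown that the minimax regret of pay-as-bid auctions with bandit feedback is $\tilde\Theta((MT)^{2/3})$ for $M\le T^{1/5}$ and $\tilde\Theta(MT^{3/5})$ for larger $M$. Demand for more units thus makes learning cheaper per unit, until the regret per unit reaches $T^{3/5}$. The algorithm treats bids as Colonel Blotto allocations at all price resolutions and compares prices through consecutive units.

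We have not optimized the logarithmic factors or the dependence on $\kappa$ in Theorem 3. Our results also leave open the optimal dependence on the number of units in uniform-price auctions.

## Appendix A. Standard Inequalities

**Lemma 1** ([14, Chapters 14 and 15]). *Let $P$ and $Q$ be distributions on a finite set.*

1. *$\mathrm{KL}(P\|Q)\le\sum_x(P(x)-Q(x))^2/Q(x)$.*
2. *If $N$ takes values in $[0,1]$, then $\mathbb E_QN\le\mathbb E_PN+\sqrt{\mathrm{KL}(P\|Q)/2}$.*
3. *Suppose that $P$ and $Q$ are the transcript laws of one algorithm in two i.i.d. bandit environments. Then $\mathrm{KL}(P\|Q)$ is the $P$-expectation of the sum, over rounds, of the divergences between the two observation laws of the chosen action.*

**Lemma 2** ([21]). *Run projected gradient descent on $[0,D]$ with step size $D/(G\sqrt T)$, on linear losses whose slopes are at most $G$ in absolute value. On every initial segment of at most $T$ rounds, its regret is at most $DG\sqrt T$.*

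## Appendix B. Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given the past and $(w_t,g_t)$. Put $Q=M\varepsilon^2T$. We have $1/\varepsilon<2^L\le2/\varepsilon$ and $\varepsilon^2T/2<2^h\le\varepsilon^2T$. Together with (1), these give
$$M2^h\le Q,\qquad \sum_{l=h}^L\frac M{\gamma_l}\le 8M2^{L-h}\le\frac{32M}{\varepsilon^3T}\le32Q,\qquad \frac{2^l}{\gamma_l}\le\frac8\varepsilon\le8Q. \tag{5}$$

We first express the reward through losses on blocks. For an interval $I$ of level $l$, define
$$d_t(m,I)=\begin{cases}0&l<h,\\ 1-r_t(m,I^+)&l=h,\\ r_t(m,\tilde I^+)-r_t(m,I^+)+2^{-l}&l>h.\end{cases}$$
By (2), $d_t\ge0$. For $S=(I,J,k)$, let $f_t(S)=\sum_{m\in J}d_t(m,I)$. Telescoping over levels shows that every grid bid satisfies
$$\sum_{S\in\boldsymbol b}f_t(S)=M\Big(1+\sum_{l=h+1}^L2^{-l}\Big)-r_t(\boldsymbol b). \tag{6}$$

For $l>h$ we have $d_t(m,I)\le w_t(m,\tilde I^+)-w_t(m,I^+)+2^{1-l}$. The sets $(I^+,\tilde I^+]$ are disjoint as $I$ ranges over one level. Hence
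$$\sum_{I\text{ of level }l}d_t(m,I)\le3\qquad(l>h). \tag{7}$$

**Lemma 3.** *Every grid bid satisfies $\sum_{S\in\boldsymbol b}\sigma_S\le\tau_{S_0}\le M(L+1)(L+4)$.*

*Proof.* By (3), $\tau_{S_0}$ is the maximum of $\sum_{S\in \boldsymbol b}\sigma_S$ over grid bids. Fix $\boldsymbol b$ and a level $l$. The sizes $|J|$ of its blocks at this level sum to $M$.

If such a block has $e=\max J<M$, then $k<l$, and the midpoint of an interval of level $k$ separates $b_e$ from $b_{e+1}$. Each midpoint separates at most one consecutive pair. Thus at most $2^k$ of these blocks have label $k$. Including the block that contains $M$, the numbers $2^{-k}$ sum to at most $l+1$.

Since $\sigma_S\le2(|J|+M2^{-k})$, the weights at level $l$ sum to at most $2M(l+2)$. Summing over $0\le l\le L$ gives the claim. ∎

The next lemma shows that the estimates are bounded and, on average, do not overstate any loss.

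**Lemma 4.** *For every block $S$, we have $|\eta\hat f_t(S)/\sigma_S|\le1/2$ and $\mathbb E_t\hat f_t(S)\le f_t(S)$. Moreover,*
$$\sum_SP_t(S)\big(f_t(S)-\mathbb E_t\hat f_t(S)\big)=O(\eta\Lambda Q).$$

*Proof.* Consider a marked cell of weight $\sigma$. We have $|Y|\le1$ and $1/\nu\le2|J|\le2\sigma$. At level $h$ we also have $\Gamma(1-\alpha)\ge1/4$ and $\nu\Gamma\alpha(q+\beta)\ge\beta/(16|J|)$. The three expressions in Step 5 are therefore at most $6\sigma/\beta$, $8\sigma/\beta$ and $32\sigma/\beta$ in absolute value. Each interval has at most one marked unit, so the sum defining $\hat f_t(S)$ has at most one nonzero term. Since $\beta=64\eta$, the first claim follows.

Now condition on all random choices of the round except the sign $\xi$ of one block. The bid on unit $m+1$ does not depend on this sign. Hence neither does $\mathbb 1\{x>m\}$, which equals $w_t(m+1,\tilde b_{t,m+1})$ for $m<M$ and is zero for $m=M$. Averaging over the sign gives
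$$\mathbb E_\xi[2\xi Y]=\begin{cases}r_t(m,\tilde I^+)-r_t(m,I^+)&l>h,\\ r_t(m,I^+)-r_t(m,b_{t,m})&l=h,\text{ probed}.\end{cases}$$
At level $h$, the terms $r_t(m,b_{t,m})$ cancel when we also average over the decision to probe. Averaging finally over the mark, the level and $\boldsymbol b_t$, we obtain
$$\mathbb E_t\hat d_t(m,I,\sigma)=\begin{cases}\dfrac{\gamma_lq}{\gamma_lq+\beta}\,d_t(m,I)&l>h,\\[2ex]\dfrac{q}{q+\beta}\,d_t(m,I)&l=h,\end{cases}$$
where $q=q_t(m,I,\sigma)$. Since $d_t\ge0$, the second claim follows.

The sum in the last claim equals $\sum_{\rm cells}q\,(d_t-\mathbb E_t\hat d_t)$. A cell contributes at most $\beta$ at level $h$, and at most $\beta d_t/\gamma_l$ at a level $l>h$. By (7) and (5), the total is at most
$$\beta\Lambda\Big(M2^h+\sum_{l>h}\frac{3M}{\gamma_l}\Big)=O(\eta\Lambda Q).\qquad∎$$

The following lemma is the source of the improvement. Level $l$ has $M2^l$ pairs $(m,I)$, but their total noise is only of order $M+L2^l$.

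**Lemma 5.** *For each level $l\ge h$ there are numbers $\chi_t(m,I)\ge2\cdot4^{-l}$, depending only on $w_t$, with*
$$\sum_m\sum_{I\text{ of level }l}\chi_t(m,I)\le6(M+L2^l),$$
*such that $Y^2/(\sigma_S\nu_S(m))\le\chi_t(m,I)$ whenever $m$ is marked in a block $S$ with interval $I$.*

*Proof.* For an interval $A$, let $\mathrm{cut}(m,A)=w_t(m,A^+)-w_t(m+1,A^-)\in\{0,1\}$. Write it as
$$[w_t(m,A^+)-w_t(m,A^-)]+[w_t(m,A^-)-w_t(m+1,A^-)].$$
The first bracket telescopes over the intervals of one level, and the second telescopes over $m$. Hence $\sum_m\sum_{A\text{ of level }k}\mathrm{cut}(m,A)\le M+2^k$. If $A_k(I)$ denotes the ancestor of $I$ at level $k\le l$, it follows that
$$\sum_m\sum_{I\text{ of level }l}\mathrm{cut}(m,A_k(I))\le2^{l-k}M+2^l. \tag{8}$$

Define
$$\chi_t(m,I)=2\cdot4^{-l}+2\,\mathrm{cut}(m,\tilde I)+2\sum_{k=0}^{\min\{l,L-1\}}\min\Big\{1,\frac{2^k}M\Big\}\,\mathrm{cut}(m,A_k(I)).$$
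By (8), the three terms sum over $(m,I)$ to at most $2M$, $4M+2^{l+1}$ and $4L2^l$. This proves the bound on the total.

It remains to bound $Y^2/(\sigma_S\nu)$. We always have $\sigma_S\nu\ge1/2$. If $x<m$, then $Y=0$. If $x>m$, then $|Y|\le|\tilde b_{t,m}-I^+|\le2^{-l}$. The first term of $\chi_t$ covers both cases.

Suppose that $x=m$. Then $Y^2\le1$, and unit $m$ wins with a bid of at most $\tilde I^+$. There are two cases.

- **$m<\max J$.** Unit $m+1$ loses with a bid above $\tilde I^-$. Thus $\mathrm{cut}(m,\tilde I)=1$, and the second term of $\chi_t$ suffices.
- **$m=\max J$.** Let $k$ be the label of $S$ and let $A=A_k(I)$, which contains $\tilde I$. Either $m=M$, or unit $m+1$ loses with the bid $\tilde b_{t,m+1}\ge b_{t,m+1}>A^-$. In both cases $\mathrm{cut}(m,A)=1$. Here $\nu\ge1/2$ and $\sigma_S\ge\max\{1,M2^{-k}\}$, so the third term suffices. ∎

**Lemma 6.** *$\mathbb E_t\sum_SP_t(S)\hat f_t(S)^2/\sigma_S=O(\Lambda^3Q)$.*

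*Proof.* Each $\hat f_t(S)$ has at most one nonzero term, so the sum equals $\sum_{\rm cells}q\,\hat d_t^2/\sigma$. Fix a cell $(m,I,\sigma)$. Below, $S$ ranges over the blocks that contribute to its probability $q$.

At a level $l>h$, the cell is marked through $S$ with probability $P_t(S)\gamma_l\nu$. By Lemma 5,
$$\frac{(2^{-l}+2\xi Y)^2}{\sigma\nu}\le\frac{2\cdot4^{-l}+8Y^2}{\sigma\nu}\le10\chi_t(m,I).$$
Therefore
$$\mathbb E_t\frac{q\,\hat d_t^2}{\sigma}\le\frac{\gamma_lq^2}{(\gamma_lq+\beta)^2}\,10\chi_t(m,I)\le\frac{10\chi_t(m,I)}{\gamma_l}.$$

At level $h$, the cell is marked through $S$ with probability $P_t(S)\Gamma\nu$. We separate the two outcomes of the decision to probe, and use $\Gamma(1-\alpha)\ge1/4$ and $\Gamma\alpha\ge\gamma_h/2$:
$$\mathbb E_t\frac{q\,\hat d_t^2}{\sigma}\le\frac{q}{(q+\beta)^2}\sum_SP_t(S)\Big(\frac{2}{\Gamma(1-\alpha)}+\frac{4\chi_t(m,I)}{\Gamma\alpha}\Big)\le8+\frac{8\chi_t(m,I)}{\gamma_h}.$$

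There are at most $\Lambda$ weights. By Lemma 5 and (5), the sum over all cells is at most
$$\Lambda\Big(8M2^h+60\sum_{l=h}^L\frac{M+L2^l}{\gamma_l}\Big)=O(\Lambda^3Q).\qquad∎$$

**Lemma 7.** *$\mathbb E_t[r_t(\boldsymbol b_t)-r_t(\tilde{\boldsymbol b}_t)]=O(\Lambda M\varepsilon)$.*

*Proof.* By (2), it suffices to bound the expected total raise. At a level $l>h$, each bid rises by at most $2^{1-l}$. These levels contribute at most $\sum_{l>h}\gamma_lM2^{1-l}\le LM\varepsilon/2$.

At level $h$, probing a block raises its bids by at most $|J|2^{-h}$ in total. Summing over the blocks of level $h$, the contribution is at most
$$2^{-h}\sum_SP_t(S)|J|\sum_{m\in J}\nu_S(m)\,\alpha=2^{-h}\Big(\gamma_hM+\frac\beta8\sum_{\text{cells of level }h}\frac q{q+\beta}\Big)\le\frac{M\varepsilon}4+8\eta\Lambda M.$$
Finally, $\eta\le\varepsilon$ by (1). ∎

We now analyze the sampling rule (4).

**Lemma 8.** *On every realization and for every grid bid $\boldsymbol b$,*
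$$\sum_t\sum_SP_t(S)\hat f_t(S)-\sum_{S\in\boldsymbol b}Z_{T+1}(S)\le\frac{L\tau_{S_0}\ln(M+1)}\eta+2\eta\sum_t\sum_SP_t(S)\frac{\hat f_t(S)^2}{\sigma_S}.$$

*Proof.* Fix $t$. Write $D(S)=\Phi_{t+1}(S)-\Phi_t(S)$, $z(S)=Z_{t+1}(S)-Z_t(S)$ and $y_S=\eta\hat f_t(S)/\sigma_S$. Let $\mathbb E_a$ average over the split of $S$ under the distribution of round $t$. For a block of level less than $L$, (4) gives
$$e^{\eta D(S)/\tau_S}=\mathbb E_a\exp\Big(\frac{\sigma_S}{\tau_S}\cdot\frac{-\eta z(S)}{\sigma_S}+\sum_{C\in\mathrm{ch}(S,a)}\frac{\tau_C}{\tau_S}\cdot\frac{\eta D(C)}{\tau_C}\Big).$$
By (3), the coefficients $\sigma_S/\tau_S$ and $\tau_C/\tau_S$ sum to at most one. Place the remaining mass at zero and apply convexity of the exponential:
$$\tau_S\big(e^{\eta D(S)/\tau_S}-1\big)\le\sigma_S\Big(\frac1{1+y_S}-1\Big)+\mathbb E_a\sum_{C\in\mathrm{ch}(S,a)}\tau_C\big(e^{\eta D(C)/\tau_C}-1\big).$$
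At level $L$ the same relation holds with equality and without the last sum.

Unroll this recursion from the root. Using $s\le e^s-1$, and $\frac1{1+y}-1\le-y+2y^2$ for $y\ge-1/2$, we get
$$D(S_0)\le-\sum_SP_t(S)\hat f_t(S)+2\eta\sum_SP_t(S)\frac{\hat f_t(S)^2}{\sigma_S}.$$

Now sum over $t$. Keeping a single summand in each instance of (4) shows that $\Phi_{T+1}(S_0)\ge-\sum_{S\in\boldsymbol b}Z_{T+1}(S)$. A block has at most $M+1$ splits, so backward induction with (3) gives $\Phi_1(S)\le(L-l)\tau_S\ln(M+1)/\eta$ at level $l$. The lemma follows. ∎

**Completion of the proof.** By Lemma 4,
$$\mathbb E_t\big[1+\eta\hat f_t(S)/\sigma_S\big]\le e^{\eta f_t(S)/\sigma_S}.$$
Iterating over $t$ shows that $X_S=\frac\eta{\sigma_S}\big(Z_{T+1}(S)-\sum_tf_t(S)\big)$ satisfies $\mathbb Ee^{X_S}\le1$. Let $X=\max\{0,\max_SX_S\}$. Jensen's inequality gives $\mathbb EX\le\ln(1+|\mathcal S|)=O(\Lambda)$. By Lemma 3, simultaneously for all grid bids,
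$$\sum_{S\in\boldsymbol b}Z_{T+1}(S)\le\sum_t\sum_{S\in\boldsymbol b}f_t(S)+\frac{\tau_{S_0}X}\eta. \tag{9}$$

Identity (6) gives the first line below. Lemmas 3, 4, 6 and 8, together with (9), give the second.
$$\begin{aligned}\mathbb E\Big[\max_{\text{grid }\boldsymbol b}\sum_tr_t(\boldsymbol b)-\sum_tr_t(\boldsymbol b_t)\Big]&=\mathbb E\Big[\sum_t\sum_SP_t(S)f_t(S)-\min_{\text{grid }\boldsymbol b}\sum_t\sum_{S\in\boldsymbol b}f_t(S)\Big]\\&=O\Big(\frac{M\Lambda^4}\eta+\eta T\Lambda^3Q\Big)=O(\Lambda^4M\varepsilon T).\end{aligned}$$
Rounding an arbitrary comparator up to the grid costs at most $MT2^{-L}\le M\varepsilon T$, by (2). Playing $\tilde{\boldsymbol b}_t$ in place of $\boldsymbol b_t$ costs $O(\Lambda M\varepsilon T)$, by Lemma 7. This proves the regret bound.

One upward pass over the splits computes $\Phi_t$, and one downward pass computes $P_t$. These passes, and the computation of $q_t$ and $\hat f_t$, take $O(M|\mathcal S|)=O(\Lambda M^3T^{2/5})$ operations. ∎

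## Appendix C. Proof of Theorem 2

**The instances.** Let $n=4\lceil\varepsilon^2T\rceil$ and $\Delta=\varepsilon/48$. By (1),
$$4\le4\varepsilon^2T\le n\le8\varepsilon^2T,\qquad\Delta\le\frac1{6n}\le\frac1{24},\qquad\varepsilon^3T\min\{M,n\}\le8. \tag{10}$$
Define prices $p_j=j/(n+j)$ for $0\le j\le n$. They lie in $[0,1/2]$, and consecutive prices differ by at least $1/(4n)$. Let $\phi(m)=\min\{m,M+1-m\}/M$. Then $\phi\le1$, consecutive values of $\phi$ differ by at most $1/M$, and $H:=\sum_m\phi(m)\ge M/4$.

For $i\in[n]$, put
$$F_0(m,j)=\frac{n+j}{3n}+\frac{M+1-2m}{6M},\qquad F_i(m,j)=F_0(m,j)+\Delta\phi(m)\mathbb 1\{j=i\}.$$
We have $1/6\le F_0\le5/6$. By (10), every $F_i$ takes values in $(0,1)$, decreases in $m$ and increases in $j$.

In instance $i\in\{0,\dots,n\}$, each round draws a fresh uniform $U\in[0,1]$. The threshold $c_m$ is the smallest $p_j$ with $U\le F_i(m,j)$, or $1$ if there is none. These thresholds are nondecreasing in $m$, and the bid $p_j$ wins unit $m$ with probability $F_i(m,j)$.

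We may assume that the algorithm bids only the prices $p_j$. Indeed, rounding a bid below 1 down to these prices preserves its outcome and does not reduce its utility. A bid of 1 always wins and earns zero, so it can be replaced by $p_n$ while its outcome is simulated. We therefore describe an action by indices $\boldsymbol j=(j_1\ge\dots\ge j_M)$.

**Utilities.** We have $(1-p_j)\frac{n+j}{3n}=\frac13$ and $\sum_{m'\le m}(M+1-2m')=m(M-m)$. Summation by parts shows that the expected utility of $\boldsymbol j$ in instance 0 is $M/3-C(\boldsymbol j)$, where
$$C(\boldsymbol j)=\sum_{m=1}^{M-1}\frac{m(M-m)}{6M}\,(p_{j_m}-p_{j_{m+1}}).$$
This cost vanishes for flat bids. With $\mu_m=\min\{m,M-m\}$, we have $m(M-m)/M\ge\mu_m/2$, so
$$C(\boldsymbol j)\ge\frac1{48n}\sum_{m:\,j_m>j_{m+1}}\mu_m. \tag{11}$$

In instance $i\ge1$, the expected utility has the additional term $\Delta(1-p_i)\sum_m\phi(m)\mathbb 1\{j_m=i\}$. Define
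$$N_i=\frac1{TH}\sum_t\sum_m\phi(m)\mathbb 1\{j_{t,m}=i\}.$$
These variables are nonnegative, and $\sum_{i=1}^n N_i\le1$. Let $R_i$ be the expected regret in instance $i$ against the flat bid $p_i$. Then
$$R_0=\mathbb E_0\sum_tC(\boldsymbol j_t),\qquad R_i\ge\frac{M\Delta T}8\,(1-\mathbb E_iN_i)\quad(i\ge1). \tag{12}$$

**Information from one auction.** Fix $\boldsymbol j$, and let $O_i$ be the law of the number of units won in instance $i$. Then
$$O_i(0)=1-F_i(1,j_1),\qquad O_i(M)=F_i(M,j_M),$$
$$O_i(m)=F_i(m,j_m)-F_i(m+1,j_{m+1})\quad(1\le m<M).$$
There are three kinds of outcomes.

1. **The outcomes $0$ and $M$.** Each has $O_0$-probability at least $1/6$. It is changed by at most one $i$, and by at most $\Delta$.
2. **An outcome $1\le m<M$ with $j_m=j_{m+1}$.** It has $O_0$-probability $1/(3M)$. It is changed by at most one $i$, and by at most $\Delta/M$.
3. **An outcome $1\le m<M$ with $j_m>j_{m+1}$.** It has $O_0$-probability at least $\frac1{3M}+\frac1{3n}$. It is changed by at most two values of $i$. Each change is at most $\Delta\max\{\phi(m),\phi(m+1)\}\le2\Delta\mu_m/M\le\Delta$, so its square is at most $2\Delta^2\mu_m/M$.

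In all three cases, (10) gives $O_i\ge O_0/2$. Lemma 1(1), followed by (11), yields
$$\begin{aligned}\sum_{i=1}^n\mathrm{KL}(O_0\|O_i)&\le24\Delta^2+6\Delta^2+\frac{24\Delta^2\min\{M,n\}}M\sum_{m:\,j_m>j_{m+1}}\mu_m\\&\le30\Delta^2+\frac{1152\,\Delta^2n\min\{M,n\}}M\,C(\boldsymbol j).\end{aligned}$$

**Conclusion.** If $R_0\ge M\Delta T$, the theorem holds in instance 0. Otherwise, let $\mathbb P_i$ be the law of the transcript in instance $i$. By Lemma 1(3) and (10),
$$\frac1n\sum_{i=1}^n\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{30\Delta^2T}n+1152\,\Delta^3T\min\{M,n\}\le\frac{7.5}{48^2}+\frac{9216}{48^3}<\frac18.$$
Lemma 1(2) and concavity of the square root now give
$$\frac1n\sum_{i=1}^n\mathbb E_iN_i\le\frac1n+\frac14\le\frac12.$$
By (12), some $i$ has $R_i\ge M\Delta T/16=M\varepsilon T/768$. ∎

## Appendix D. Proof of Theorem 3

A payment is at most $M$, and zero bids cost nothing, so the budget is respected. Let $\theta\le T$ be the number of rounds before Algorithm 2 switches to zero bids. Let $U_t$ be its utility in round $t$, and note that $U_t\ge0$ for $t>\theta$.

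**The primal player.** In the rounds $t\le\theta$, Edge-Probe plays the monotone bidding game with the stated $g_t$ and
$$w_t(m,p)=\mathbb 1\big\{\min\{p,\,v_m/(1+\lambda_t)\}\ge c_{t,m}\big\}.$$
The function $g_t$ is 1-Lipschitz because $\lambda_t\le1/\kappa$. For the analysis, continue the game with $g_t=0$ after round $\theta$. This defines an adaptive adversary. For $t\le\theta$ and every $\boldsymbol b\in\mathcal B$,
$$\tfrac{1+\kappa}{\kappa}\,r_t(\tilde{\boldsymbol b}_t)=U_t-\lambda_t\pi_t,\qquad \tfrac{1+\kappa}{\kappa}\,r_t(\boldsymbol b)\ge u_t(\boldsymbol b)-\lambda_t\,\mathrm{pay}_t(\boldsymbol b).$$

Let $y$ be a feasible mixed strategy with expected utility $\bar u\le M$ per round. Both $\lambda_t$ and the event $\{t\le\theta\}$ are determined by the past, while $\boldsymbol c_t$ is independent of the past. Applying Theorem 1 and averaging the comparator over $y$ gives
$$\mathbb E\sum_{t\le\theta}(U_t-\lambda_t\pi_t)\ge\mathbb E\sum_{t\le\theta}(\bar u-\lambda_t\kappa M)-O(\kappa^{-1}\Lambda^4M\varepsilon T). \tag{13}$$

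**The dual player.** Apply Lemma 2 to the losses $\lambda\mapsto\lambda(\kappa M-\pi_t)$, with $D=1/\kappa$ and $G=M$. If $\theta=T$, compare with $\lambda=0$. If $\theta<T$, then $\sum_{t\le\theta}\pi_t>\kappa MT-M$, and we compare with $\lambda=1/\kappa$. In both cases,
$$\sum_{t\le\theta}\lambda_t(\pi_t-\kappa M)\ge(T-\theta)M-\frac{M(1+\sqrt T)}\kappa. \tag{14}$$

Add the expectation of (14) to (13). Since $\bar u\le M$ and $\sqrt T\le\varepsilon T$, we obtain
$$\mathbb E\sum_{t=1}^TU_t\ge T\bar u-O(\kappa^{-1}\Lambda^4M\varepsilon T).$$
Taking the supremum over $y$ proves the upper bound.

**The lower bound.** Multiply all values and thresholds in Appendix C by $\kappa$. Bids above $\kappa$ may be replaced by $\kappa$, which changes no outcome and does not reduce utility. The problem is then a scaled copy of the one in Theorem 2. Its flat comparator pays at most $\kappa M$ in every round, so it is feasible in the definition of $\mathrm{OPT}$. Hence every algorithm falls short of $\mathrm{OPT}$ by at least $\kappa M\varepsilon T/768$ on some instance. ∎
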